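# Spurious local solutions of coefficient identification problems with finite-dimensional control space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $L^2$ least-squares identification of a piecewise constant diffusion coefficient in the plane from one exact state, measured on the whole domain. On the unit square divided into $m\times m$ cells, $m\ge2$, and for every true parameter, we construct smooth sources with the following property. The true parameter is the only global solution, but further local solutions satisfying the second-order sufficient condition lie, up to scalar factors, arbitrarily close to any finitely many prescribed parameters. With strictly positive sources, such solutions can be placed near any finitely many points of a certain line through the true parameter. The latter result also holds for one polygonal inclusion. In contrast, smooth inclusions in a known background admit a neighborhood of the true parameter that is free of spurious stationary points for all sources. Finally, for two materials and a fixed positive source, we count the local solutions with coercivity constant at least $\alpha$ in a given ball around the true parameter. Their maximal number over all partitions is of exact order $\log(1/\alpha)$.

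**Key words.** parameter identification, output least squares, spurious local minima, sufficient optimality conditions, corner singularities

**AMS subject classifications.** 35R30, 49K20, 49N45, 65N21

## 1. Introduction

This article is about the following identification problem: minimize
$$J(y)=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2 \tag{P}$$
among all states $y$ and positive parameters $u\in\mathbb R^n$ that are coupled by
$$-\operatorname{div}(a_u\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad a_u=\sum_{i=1}^n u_i\chi_{\Omega_i}. \tag{1.1}$$
The sets $\Omega_i$ form a known partition of $\Omega\subset\mathbb R^2$. The data are exact, that is, $y_d$ is the state belonging to a true parameter $u^*$.

Akindeinde and Wachsmuth [1], continuing the work of Rösch and Wachsmuth [14], developed a computable test for a class of problems that contains (P). It proves that a numerical solution lies near a local solution satisfying the second-order sufficient optimality condition (SSC). The purpose of solving (P), however, is to find $u^*$. So we ask where a verified local solution can lie, and how many there can be, when the data are exact and determine $u^*$ uniquely.

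Several positive results are known. Stability estimates for positive sources, including piecewise constant coefficients, are proved in [5]. Chavent [6] gives geometric conditions that exclude spurious minima of nonlinear least-squares problems. Hanke [7] verifies a tangential cone condition for the diffusion problem with sufficiently smooth coefficients. Convex substitutes for $J$ are also available [11]. For the related Calderón problem, Harrach [8] reported many local minimizers in a numerical example, whereas the study [2] of the radial case found no evidence of them. We know of no published result on the possible number or position of spurious local solutions of (P).

We show that a fixed partition with four parameters, or even two, imposes no bound on their number. The results hold for every $u^*$.

- On a uniform $m\times m$ grid, $m\ge2$, spurious local solutions with SSC can be placed near any finitely many parameters, up to scalar factors, by choosing a smooth source of unrestricted sign (Theorem 4.3). The case $m=2$ is the partition of [1, Examples 1 and 2].
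- With a strictly positive smooth source, they can be placed near any finitely many points of a certain line through $u^*$, with arbitrarily small relative misfit. This holds on the same grids and for one polygonal inclusion (Theorem 4.4).
- For inclusions in a known background, corners make the difference. If the inclusions are smooth, there is a neighborhood of $u^*$ without spurious stationary points that does not depend on the source (Proposition 4.5). For a polygon there is none.
- For two materials and any fixed positive source, such as $g=1$, the worst partitions produce a number of order $\log(1/\alpha)$ of local solutions with coercivity constant at least $\alpha$ in a given ball around $u^*$ (Theorem 4.6).

The main mechanism is the following. At a corner of the partition, solutions behave like $\rho^{\gamma(u)}$, where $\rho$ is the distance to the corner and typically $\gamma(u)<1$. Consider a source of mean zero at distance $r$ from the corner, normalized in $H^{-1}$. It produces a near field of $L^2$-norm about $r$ and a far field of norm about $r^{\gamma(u)}$, so $J$ essentially sees only the far field. Superposing the scales $r=2^{-j}$ gives polynomials in $2^{-\gamma(u)}$. By Runge's theorem, these can imitate any function of $\gamma(u)$ while the near fields remain negligible (Theorem 3.3).

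Interface singularities and dual singular functions are classical [4, 10]. Polynomial approximation is used in a related way to steer parameter-dependent systems in ensemble control [9]. Theorem 4.6 rests on the known flexibility of planar two-phase laminates [13].

### 1.1. The framework

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain. A *partition* consists of disjoint, non-empty open sets $\Omega_1,\dots,\Omega_n$ that cover $\Omega$ up to a null set. Put $Y=H_0^1(\Omega)$ and $U=(0,\infty)^n$. For $v\in\mathbb R^n$ define $A(v):Y\to Y^*$ by
$$\langle A(v)y,p\rangle=\sum_i v_i\int_{\Omega_i}\nabla y\cdot\nabla p\,dx.$$
We fix $u^*\in U$. For $g\in Y^*$, the control-to-state mapping and the reduced functional are
$$S_g(u)=A(u)^{-1}g,\qquad f_g(u)=\tfrac12\|S_g(u)-S_g(u^*)\|_{L^2(\Omega)}^2.$$
By the Lax–Milgram lemma, $S_g$ extends holomorphically to $\{\operatorname{Re}u_i>0\}$, with local bounds independent of the partition. Hence, for closed balls $K\subset U$ and all $k$,
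$$\|S_g\|_{C^k(K;Y)}\le C(\Omega,K,k)\,\|g\|_{Y^*}. \tag{1.2}$$

A *nondegenerate minimizer* of a function is a stationary point with positive definite Hessian. A *spurious solution* of (P) is a nondegenerate minimizer $\bar u$ of $f_g$ with $f_g(\bar u)>0$. Under any box constraints having $\bar u$ in their interior, it satisfies the SSC of [1] with empty active set. Thus none of our examples is caused by control constraints.

**Proposition 1.1.** *Suppose that $g\in L^2(\Omega)$ does not vanish identically on any $\Omega_i$. Then $u^*$ is the only zero of $f_g$, and it is a nondegenerate minimizer.*

*Proof.* On $\Omega_i$ we have $A(v)y_d=(v_i/u_i^*)g$. So $A(v)y_d=0$ forces $v=0$. If $f_g(u)=0$, then $A(u-u^*)y_d=0$. Moreover, $f_g''(u^*)[v,v]=\|A(u^*)^{-1}A(v)y_d\|_{L^2(\Omega)}^2$. ∎

**Notational convention.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(\Omega)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

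## 2. Perturbation of reduced functionals

We will first construct minimizers of limit functionals and then transfer them to $f_g$.

**Lemma 2.1.** *Let $\phi_l\to\phi$ in $C^2$ near a nondegenerate minimizer $\bar u$ of $\phi$. For large $l$, the function $\phi_l$ has a nondegenerate minimizer $u_l$, with $u_l\to\bar u$ and $\phi_l''(u_l)\to\phi''(\bar u)$.*

*Proof.* On a small closed ball around $\bar u$, the Hessians of $\phi$ and, for large $l$, of $\phi_l$ are uniformly positive definite. The minimizers of $\phi_l$ over this ball converge to $\bar u$, so they are eventually interior points. ∎

**Lemma 2.2.** *Let $\phi$, $F_0$, $F_1$ be smooth near $\bar u$, with values in $\mathbb R$, $L^2$, $L^2$, respectively. Let $M$ be a smooth submanifold through $\bar u$ such that*
$$F_0(u)=0,\qquad \ker F_0'(u)=T_uM\qquad\text{for } u\in M.$$
*Let $\Pi(u)$ be the orthogonal projection onto the orthogonal complement of the range of $F_0'(u)$. Suppose that $\bar u$ is a nondegenerate minimizer of $\phi+\frac12\|\Pi F_1\|^2$ on $M$. Then, for small $\epsilon>0$, the function*
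$$\phi+\tfrac12\|\epsilon^{-1}F_0+F_1\|^2$$
*has a nondegenerate minimizer $u_\epsilon$. As $\epsilon\to0$, we have $u_\epsilon\to\bar u$, and the values at $u_\epsilon$ stay bounded.*

*Proof.* Choose coordinates $(t,w)$ with $M=\{w=0\}$, and replace $w$ by $\epsilon w$. The resulting functions converge in $C^2_{\rm loc}$ to
$$\phi(t,0)+\tfrac12\|\partial_wF_0(t,0)w+F_1(t,0)\|^2.$$
This is a strictly convex quadratic function of $w$. Its minimum over $w$ is $\phi+\frac12\|\Pi F_1\|^2$ at $(t,0)$. By the Schur complement criterion, the limit has a nondegenerate minimizer whose $t$-coordinate is that of $\bar u$. Now apply Lemma 2.1. ∎

## 3. Approximation of control-to-state mappings

Suppose that, in a disc $B(x,R)$ with closure in $\Omega$, the partition consists of finitely many sectors with apex $x$. We call $x$ a *corner*. We use polar coordinates $(\rho,\theta)$ around $x$, scaled so that the disc is $\{\rho<1\}$. There $a_u=a_u(\theta)$.

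The periodic eigenvalue problem
$$-(a_u\Theta')'=\gamma^2a_u\Theta \tag{3.1}$$
has exponents $0=\gamma_0<\gamma_1\le\gamma_2\le\cdots$. Its eigenfunctions $\Theta_k$ are chosen orthonormal in $L^2(a_u\,d\theta)$.

**Assumption 1.** *We have $\gamma_2(u)\ge1$ for all $u\in U$.*

This assumption is in force throughout the section and is checked for our examples in Section 4.1. Write $\gamma=\gamma_1$, $\Theta=\Theta_1$ and
$$U_s=\{u\in U:\gamma(u)<1\}.$$
On this open set the eigenvalue $\gamma^2$ is simple, so $\gamma$ is a smooth function of $u$.

### 3.1. Sources concentrated at a corner

Fix a ray $\theta=\theta_0$ and a nonzero function $0\le\zeta\in C_c^\infty(\frac14,\frac12)$. For $j\ge0$ define the line sources
$$\langle b_j,p\rangle=-\int\zeta'(\rho)\,p(2^{-j}\rho,\theta_0)\,d\rho.$$
They vanish on constants. The trace and Poincaré inequalities, together with the scale invariance of the Dirichlet integral, give
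$$|\langle b_j,p\rangle|\le C\|\nabla p\|_{L^2(\mathcal A_j)},\qquad \mathcal A_j=\{2^{-j-2}<\rho<2^{-j-1}\}. \tag{3.2}$$
In particular, the $b_j$ are bounded in $Y^*$. With $\lambda=2^{-\gamma}$, we have
$$\langle b_j,\rho^\gamma\Theta\rangle=\lambda^j\omega(\gamma)\Theta(\theta_0),\qquad \omega(\gamma)=\gamma\int\zeta\rho^{\gamma-1}\,d\rho>0. \tag{3.3}$$

**Lemma 3.1.** *For $u\in U_s$ there is $\psi_u\in L^2\setminus Y$ such that $\Psi(u)=\omega(\gamma)\Theta(\theta_0)\psi_u$ satisfies*
$$\|S_{b_j}(u)-\lambda(u)^j\Psi(u)\|\le C\sqrt{j+1}\;2^{-j}. \tag{3.4}$$
*The constant is locally uniform in $U_s$. The function $\psi_u$ does not depend on the ray. For fixed $u$, the functions $\psi_u$ of corners with disjoint discs are linearly independent. For $u\notin U_s$, estimate (3.4) holds with $\Psi(u)=0$.*

*Proof.* Let $h\in L^2$ and $p=A(u)^{-1}h$, so that $(S_{b_j}(u),h)=\langle b_j,p\rangle$. Put $\rho=e^{-s}$ and expand $p=\sum_kp_k(s)\Theta_k(\theta)$. Then
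$$-p_k''+\gamma_k^2p_k=e^{-s}H_k,\qquad H_k(s)=R^2e^{-s}\int h\Theta_k\,d\theta.$$
Parseval's identity and the trace inequality give
$$\sum_k\Big(p_k(0)^2+\|H_k\|_{L^2(0,\infty)}^2\Big)\le C\|h\|^2.$$

Since $p$ has finite energy, $p_0'(s)=\int_s^\infty e^{-\sigma}H_0\,d\sigma$. Hence $p_0$ differs from a constant $c_0$ by at most $Ce^{-s}\|h\|$. For $k\ge1$, finite energy gives
$$p_k(s)=p_k(0)e^{-\gamma_ks}+\frac1{2\gamma_k}\int_0^\infty\big(e^{-\gamma_k|s-\sigma|}-e^{-\gamma_k(s+\sigma)}\big)e^{-\sigma}H_k\,d\sigma.$$
If $\gamma_k\ge1$, the Cauchy–Schwarz inequality yields
$$|p_k(s)|\le e^{-s}\big(|p_k(0)|+\sqrt{1+s}\,\|H_k\|_{L^2(0,\infty)}\big).$$

The only remaining case is $k=1$ with $u\in U_s$. There the formula becomes
$$p_1(s)=c_1e^{-\gamma s}-\frac1\gamma\int_s^\infty\sinh(\gamma(\sigma-s))e^{-\sigma}H_1\,d\sigma,$$
where
$$c_1=p_1(0)+\frac1\gamma\int_0^\infty\sinh(\gamma\sigma)e^{-\sigma}H_1\,d\sigma.$$
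Because $\gamma<1$, we have $|p_1(s)-c_1e^{-\gamma s}|\le Ce^{-s}\|h\|$, and $c_1$ is a bounded linear functional of $h$. Define $\psi_u$ by $c_1=(h,\psi_u)$. If $u\notin U_s$, put $c_1=0$.

The remainder $r=p-c_0-c_1\rho^\gamma\Theta$ therefore has $L^2(d\theta)$-norm at most $C\sqrt{1+s}\,e^{-s}\|h\|$. It solves $-\operatorname{div}(a_u\nabla r)=h$ in the punctured disc. Caccioppoli's inequality on $\{2^{-j-3}<\rho<2^{-j}\}$ gives
$$\|\nabla r\|_{L^2(\mathcal A_j)}\le C\sqrt{j+1}\;2^{-j}\|h\|.$$
Together with (3.2) and (3.3), this proves (3.4).

Finally, let $\chi$ be a smooth cutoff that equals one near $0$ and vanishes on $[\frac12,\infty)$. For $0<t<1$ put $p^t=\chi(\rho/t)\rho^\gamma\Theta$. As the cutoff is radial, $h^t=A(u)p^t$ belongs to $L^2$. We have $(h^t,\psi_u)=1$, while $\|h^t\|_{Y^*}\le Ct^\gamma\to0$ as $t\to0$. Thus $\psi_u\notin Y$. Since $p^t$ vanishes near the other corners, $h^t$ is orthogonal to their functions $\psi_u$. This proves linear independence. ∎

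### 3.2. Derivatives with respect to the parameter

**Lemma 3.2.** *The mapping $\Psi:U_s\to L^2$ is smooth. For every closed ball $K\subset U_s$, every $k$ and every $\beta<1$,*
$$\|S_{b_j}-\lambda^j\Psi\|_{C^k(K;L^2)}\le C\,2^{-\beta j}.$$

*Proof.* We may assume $\beta>\max_K\gamma$. Put $D_j=S_{b_{j+1}}-\lambda S_{b_j}$. By (3.4), its $C^0$-norm is at most $C\sqrt{j+1}\,2^{-j}$. By (1.2) and (3.2), its $C^l$-norm is bounded independently of $j$, for every $l$. The interpolation inequality
$$\|D_j\|_{C^k}\le C\|D_j\|_{C^0}^{1-k/l}\|D_j\|_{C^l}^{k/l}$$
with large $l$ gives $\|D_j\|_{C^k}\le C2^{-\beta j}$.

By (3.4), $\lambda^{-j}S_{b_j}\to\Psi$ pointwise. Telescoping gives
$$\lambda^j\Psi-S_{b_j}=\sum_{i\ge0}\lambda^{-i-1}D_{j+i}.$$
Since $\|\lambda^{-i-1}\|_{C^k(K)}\le C(i+1)^k2^{i\max_K\gamma}$, the series converges in $C^k$ with the stated bound. The case $j=0$ shows that $\Psi$ is smooth. ∎

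### 3.3. The approximation theorem

**Theorem 3.3.** *Let Assumption 1 hold. Let $K\subset U_s$ be a finite union of closed balls, and let $\varphi\in C^\infty(\mathbb R)$ satisfy $\varphi(\gamma(u^*))=0$. Then there are finite real linear combinations $g_l$ of the $b_j$ such that*
$$S_{g_l}\to\varphi(\gamma)\Psi\ \text{ in }C^2(K;L^2),\qquad S_{g_l}(u^*)\to0\ \text{ in }L^2.$$

*Proof.* If $u^*\in U_s$, add a small ball around $u^*$ to $K$. The set $\lambda(K)$ lies in a compact interval $I\subset(\frac12,1)$. Choose $\beta<1$ and $\varrho$ with $2^{-\beta}<\varrho<\min I$.

Let $\epsilon>0$. First approximate $t\mapsto\varphi(-\log_2t)$ in $C^2(I)$ by a real polynomial. Then apply Runge's theorem to the function that equals this polynomial near a thin closed rectangle around $I$, and equals zero near the disc $\{|z|\le\varrho\}$. These two compact sets are disjoint, and their union has connected complement. Taking real parts of the coefficients and using Cauchy's estimates, we obtain a real polynomial $P(z)=\sum_jc_jz^j$ with
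$$\|P-\varphi(-\log_2\cdot)\|_{C^2(I)}\le\epsilon,\qquad |c_j|\le\epsilon\varrho^{-j}.$$

For $g=\sum_jc_jb_j$, Lemma 3.2 yields
$$\|S_g-P(\lambda)\Psi\|_{C^2(K;L^2)}\le C\epsilon\sum_{j\ge0}(2^{-\beta}/\varrho)^j\le C\epsilon.$$
This proves the first assertion, and also the second if $u^*\in U_s$. If $u^*\notin U_s$, the same sum bounds $\|S_g(u^*)\|$ by the last part of Lemma 3.1. ∎

## 4. Application to parameter identification problems

By the *$m\times m$ grid* we mean the partition of $(0,1)^2$ into $n=m^2$ equal squares. Its $(m-1)^2$ interior vertices are called *cross points*.

### 4.1. Computation of the exponents

At a cross point, number the four adjacent cells cyclically, with indices modulo 4. Let ray $j$ separate cells $j$ and $j+1$. Put $d_j=u_j+u_{j+1}$ and
$$\kappa=\frac{u_2u_4-u_1u_3}{\sqrt{d_1d_2d_3d_4}},\qquad \xi=\sqrt{\frac{d_3d_4}{d_1d_2}},\qquad \eta=\sqrt{\frac{d_2d_3}{d_1d_4}}.$$

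**Lemma 4.1.** *At a cross point, Assumption 1 holds and $\gamma=\frac2\pi\arccos|\kappa|$. On $U_s=\{\kappa\ne0\}$ the following is true.*

1. *The mappings of Lemma 3.1 for the four rays are $-\xi\eta\Psi$, $\mp\xi\Psi$, $\Psi$ and $\pm\eta\Psi$, where $\Psi\neq0$ belongs to ray 3 and $\pm$ is the sign of $\kappa$.*
2. *The functions $\gamma,\xi,\eta$ are homogeneous of degree zero. They are local coordinates for the ratios $u_1:u_2:u_3:u_4$.*

*Proof.* For an exponent $\gamma\in(0,2)$, an eigenfunction of (3.1) is determined by its values $t_j$ on the rays. Continuity of the flux is equivalent to
$$u_jt_{j-1}+u_{j+1}t_{j+1}=\cos(\gamma\pi/2)\,d_jt_j.$$
This $4\times4$ eigenvalue problem has the eigenvalues $1$ and $-1$, with constant and alternating eigenvectors. Substitution shows that the other two are $\pm\kappa\in(-1,1)$, with eigenvectors
$$\Big(\sqrt{d_3/d_1},\ \pm\sqrt{d_4/d_2},\ -\sqrt{d_1/d_3},\ \mp\sqrt{d_2/d_4}\Big).$$
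Hence $\gamma_1=\frac2\pi\arccos|\kappa|$ and $\gamma_2=2-\gamma_1$. Dividing the eigenvector by its third entry gives assertion 1.

For assertion 2, normalize $u_1+\dots+u_4=1$. Then $d_1+d_3=d_2+d_4=1$, so $\xi\eta=d_3/d_1$ and $\xi/\eta=d_4/d_2$ determine all $d_j$ smoothly. The identity
$$u_2=d_1d_2+\kappa\sqrt{d_1d_2d_3d_4}$$
then recovers the four parameters smoothly. ∎

**Lemma 4.2.** *Suppose that two materials meet at a corner in sectors of angles $\vartheta\in(0,\pi)$ and $2\pi-\vartheta$. Then Assumption 1 holds and $U_s=\{u_1\ne u_2\}$. On $U_s$ we have $\partial\gamma/\partial u_1\ne0$, and $\Theta$ is nonzero on both interface rays.*

*Proof.* Split the eigenfunctions into even and odd parts about the bisector. For exponents in $(0,1)$, the transmission conditions reduce to
$$\frac{\sin(\gamma\pi)}{\sin(\gamma(\pi-\vartheta))}=\pm\frac{u_1-u_2}{u_1+u_2},$$
with one sign for each parity. The left side decreases from $\pi/(\pi-\vartheta)>1$ to $0$. Its derivative is negative, because $t\cot t$ is strictly decreasing on $(0,\pi)$. So there is exactly one exponent in $(0,1)$, counted with multiplicity, if $u_1\ne u_2$, and none otherwise. The claim on $\partial\gamma/\partial u_1$ follows as well.

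In the smaller sector, $\Theta$ is a nonzero multiple of $\cos\gamma\theta$ or $\sin\gamma\theta$, with $\theta$ measured from the bisector. Neither vanishes at $\theta=\pm\vartheta/2$. ∎

### 4.2. Spurious solutions with prescribed ratios

For $g\neq0$, the function $\sigma\mapsto f_g(u/\sigma)$ is a strictly convex quadratic. Each ray from the origin of $U$ thus contains at most one stationary point. We show that the rays can be prescribed to any accuracy.

**Theorem 4.3.** *Consider the $m\times m$ grid with $m\ge2$. Let $u^*,u^1,\dots,u^N\in U$ and $\delta>0$ be arbitrary. Then there is $g\in C_c^\infty(\Omega)$ such that $u^*$ is the only global solution of (P), and there are $N$ distinct spurious solutions $\bar u^k$ with*
$$|s_k\bar u^k-u^k|<\delta\qquad\text{for some }s_k>0.$$

*Proof.* A subscript $x$ refers to the cross point $x$. Each $\kappa_x^2$ is a nonconstant rational function. After a small perturbation of the $u^k$, we may therefore assume that, for every $x$, the numbers $\gamma_x(u^k)$ are less than one, pairwise distinct, and different from $\gamma_x(u^*)$. In particular, no $u^k$ is parallel to $u^*$.

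*Step 1: an auxiliary functional.* For weights $\mu\in(0,\infty)^n$ let
$$\phi(u)=\tfrac12\sum_i\mu_i\,(u_i^*/u_i-1)^2.$$
On the ray through $u^k$ it has a unique minimizer $\hat u^k$, which depends rationally on $\mu$. There $\phi''(\hat u^k)[\hat u^k,\hat u^k]>0$. The covector $\ell^k(\mu)=-\phi'(\hat u^k)$ lies in $H=\{\ell:\ell\cdot u^k=0\}$.

The image of $\mu\mapsto\ell^k(\mu)$ contains an open subset of $H$. Indeed, choose a point $u$ of the ray at which the numbers $u_i^*/u_i-1$ are all nonzero and take both signs. Every $\ell\in H$ with this sign pattern equals $-\phi'(u)$ for suitable positive weights, and then $u=\hat u^k$.

*Step 2: splitting the gradient.* Let $H_x\subset H$ consist of the covectors supported on the four cells at $x$. By Lemma 4.1, it has the basis $d\gamma_x,d\xi_x,d\eta_x$. Along the ray this basis changes only by a common factor. A vector annihilated by all $H_x$ is proportional to $u^k$ on every $2\times2$ block. Neighboring blocks overlap, so it is proportional to $u^k$. Hence the summation map $\bigoplus_xH_x\to H$ is onto.

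Call $\ell\in H$ *good* if $\ell=\sum_x\ell_x$, where each
$$\ell_x=e_0\,d\gamma_x+e_1\,d\xi_x+e_2\,d\eta_x$$
has $e_1e_2\ne0$ and a nonzero entry at the upper right cell of $x$. The coefficients $e_i$ may depend on $x$. These requirements exclude finitely many hyperplanes of $\bigoplus_xH_x$.

If $\ell$ is not good, its preimage is an affine space covered by these hyperplanes, and so lies in one of them. That hyperplane contains the kernel of the summation map, so its image is a proper subspace of $H$. Thus all covectors outside finitely many proper subspaces are good. By Step 1 and rationality, we can fix $\mu$ such that $\ell^k(\mu)$ is good for every $k$.

*Step 3: curved constraints.* Fix $k$ and a good splitting of $\ell^k$. Near $\hat u^k$ write $\tilde\gamma=\gamma_x-\gamma_x(\hat u^k)$, and define $\tilde\xi$ and $\tilde\eta$ likewise. For $T>0$ put
$$c_x=e_0\tilde\gamma+e_1\tilde\xi+e_2\tilde\eta+T\big(\tilde\gamma^2-(e_0\tilde\gamma+e_1\tilde\xi)\,e_2\tilde\eta\big). \tag{4.1}$$
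Then $c_x'(\hat u^k)=\ell_x$. These covectors are linearly independent, because the upper right cell of $x$ is not adjacent to any lexicographically smaller cross point. So $M=\{c_x=0\text{ for all }x\}$ is a submanifold near $\hat u^k$.

The function $\mathcal L=\phi+\sum_xc_x$ is stationary at $\hat u^k$ and equals $\phi$ on $M$. For $v\in T_{\hat u^k}M$, the relations $\ell_xv=0$ give
$$\mathcal L''(\hat u^k)[v,v]=Q(v)+2T\sum_x\big((d\gamma_xv)^2+e_2^2\,(d\eta_xv)^2\big),$$
with a quadratic form $Q$ independent of $T$. Since $e_1e_2\ne0$, the sum vanishes only if $v$ is annihilated by every $H_x$, that is, only if $v\in\mathbb R\hat u^k$. On this line $Q=\phi''(\hat u^k)$ is positive, because the $c_x$ are constant along rays.

By compactness of the unit sphere, $\mathcal L''(\hat u^k)$ is positive definite on $T_{\hat u^k}M$ for large $T$. We fix such a $T$. Then $\hat u^k$ is a nondegenerate minimizer of $\phi$ on $M$.

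*Step 4: realizing the constraints.* Let $K$ be a union of small closed balls around the $\hat u^k$. Choose them so that, for each $x$, their images under $\gamma_x$ are disjoint intervals in $(0,1)$ that omit $\gamma_x(u^*)$. Define
$$F_0=\sum_xc_x\Psi_x\quad\text{on }K.$$
The $\Psi_x(u)$ are linearly independent by Lemmas 3.1 and 4.1, so $\ker F_0'=TM$ on $M$. By Lemma 2.2 with $F_1=0$, we can fix $\epsilon>0$ such that $\phi+\frac12\|\epsilon^{-1}F_0\|^2$ has nondegenerate minimizers as close to the $\hat u^k$ as we wish.

The expression (4.1) has degree at most one in each of $\xi_x$ and $\eta_x$. Moreover, $\gamma_x$ separates the balls from one another and from $u^*$. By Lemma 4.1, $c_x\Psi_x$ is therefore a sum of four mappings of the kind approximated in Theorem 3.3, one for each ray. Consequently there is $g_1\in Y^*$ such that $F=S_{g_1}-S_{g_1}(u^*)$ is arbitrarily close to $\epsilon^{-1}F_0$ in $C^2(K;L^2)$. By Lemma 2.1 we can fix $g_1$ such that $\phi+\frac12\|F\|^2$ has nondegenerate minimizers near all $\hat u^k$.

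*Step 5: realizing $\phi$.* Choose $y^i_l\in C_c^\infty(\Omega_i)$ with $\|y^i_l\|^2=\mu_i$ and $y^i_l\rightharpoonup0$ in $L^2$ as $l\to\infty$. For $g=g_1+A(u^*)\sum_iy^i_l$ we have
$$S_g(u)-S_g(u^*)=F(u)+\sum_i(u_i^*/u_i-1)\,y^i_l.$$
The values of $F$ and of its first two derivatives on $K$ form compact subsets of $L^2$. Hence $(F,y^i_l)\to0$ in $C^2(K)$, and $f_g\to\phi+\frac12\|F\|^2$ in $C^2(K)$. For large $l$, Lemma 2.1 gives nondegenerate minimizers of $f_g$ near the $\hat u^k$.

By (1.2) and Lemma 2.1, these persist under small changes of $g$ in $Y^*$. We may thus take $g\in C_c^\infty(\Omega)$, not identically zero on any cell. The minimizers are distinct and differ from $u^*$, so Proposition 1.1 completes the proof. ∎

### 4.3. Positive sources

We treat three configurations, each with a direction $v\in\mathbb R^n$.

- **(a)** The $2\times2$ grid, with $v=(1,-1,1,-1)$ in cyclic numbering.
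- **(b)** The $m\times m$ grid with $m\ge3$. Here $\Omega_1$ is any cell with closure in $\Omega$, and $v=(1,0,\dots,0)$.
- **(c)** Two materials, where $\Omega_1$ is a simple polygon with closure in $\Omega$ and $\Omega_2=\Omega\setminus\overline{\Omega}_1$. Here $v=(1,0)$.

**Theorem 4.4.** *In each of these cases let $u^*\in U$ be arbitrary, and put $M=(u^*+\mathbb Rv)\cap U$. Let $u^1,\dots,u^N\in M$ and $\delta>0$. Then there is $g\in C^\infty(\overline\Omega)$ with $\min g>0$ such that $u^*$ is the only global solution of (P), and there are $N$ distinct spurious solutions with*
$$|\bar u^k-u^k|<\delta,\qquad \|S_g(\bar u^k)-y_d\|<\delta\|y_d\|.$$
*The same assertion holds for the one-parameter problem of minimizing $f_g$ on $M$.*

*Proof.* In case (a), take the central cross point and any of its four rays. In cases (b) and (c), take a corner of $\Omega_1$ and a ray along one of its edges. Let $\Gamma$ be the part $0<\rho<1$ of this ray.

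*Step 1: a nonnegative source that does not see the direction $v$.* We construct $y_0\in Y$ with the following properties:

- $A(w)y_0=0$ if and only if $w\in\mathbb Rv$;
- $g_0=A(u^*)y_0$ is a nonnegative measure;
- on $\Gamma$, the measure $g_0$ has a continuous positive density with respect to arc length.

In case (a), let $-\Delta y_0$ be arc length on the central cross. Then $y_0$ is even across both lines of the cross. Testing with the even extension of $p|_{\Omega_i}$ gives
$$\int_{\Omega_i}\nabla y_0\cdot\nabla p\,dx=\tfrac12\int_{\partial\Omega_i\cap\Omega}p\,ds.$$
So $A(w)y_0$ is the line measure with density $(w_j+w_{j+1})/2$ on ray $j$. All three properties follow.

In cases (b) and (c), let $D=\Omega\setminus\overline{\Omega}_1$. Let $q\in Y$ equal one on $\Omega_1$ and solve $A(u^*)q=0$ in $D$. Since $D$ is connected, $q<1$ in $D$. Take $0\le h\in C_c^\infty(D)$, not identically zero on any $\Omega_i$ with $i\ge2$. Let $b\in H^1_0(D)$ solve $A(u^*)b=h$ in $D$, extended by zero.

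After scaling $h$ down, we have $2b\le1-q$ on $\operatorname{supp}h$. Testing with $(2b+q-1)_+$ extends this inequality to $D$. Put $y_0=q+b$. Then $y_0=1$ on $\Omega_1$ and $y_0<1$ in $D$. On $\Omega_i$, $i\ge2$, we have $A(w)y_0=(w_i/u_i^*)h$, which gives the first property.

For $0\le p\in C_c^\infty(\Omega)$, test the equation in $D$ with $p\min\{1,(1-y_0)/t\}$. Dropping two terms with a sign, we get
$$\int_Da_{u^*}\nabla y_0\cdot\nabla p\;\min\{1,(1-y_0)/t\}\,dx\ge0.$$
Letting $t\downarrow0$ shows $g_0\ge0$. On the outer side of $\Gamma$, the function $y_0$ is locally harmonic and attains its maximum on $\Gamma$. Hopf's lemma gives the third property.

*Step 2: shaping the valley.* Put $F_0=S_{g_0}-y_0$. For $u\in M$ we have
$$F_0(u)=0,\qquad F_0'(u)w=-A(u)^{-1}A(w)y_0.$$
Thus $F_0'(u)$ has kernel $\mathbb Rv$, and its range is a finite-dimensional subspace of $Y$. Let $\Pi$ be as in Lemma 2.2. By Lemmas 3.1, 4.1 and 4.2, $\Psi(u)\notin Y$ for $u\in U_s$. Hence $\Pi\Psi\ne0$ on $M\cap U_s$.

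In cases (a) and (b), $\kappa^2$ is a nonconstant rational function on $M$. In case (c), Lemma 4.2 applies. So we can move the $u^k$ slightly along $M$ to arrange that $\gamma(u^k)<1$ and $\gamma'(u^k)v\ne0$, and that $\gamma(u^*),\gamma(u^1),\dots,\gamma(u^N)$ are distinct. Let $\varphi$ be a polynomial with simple zeros at these $N+1$ numbers. Then each $u^k$ is a nondegenerate minimizer on $M$ of both
$$\tfrac12\varphi(\gamma)^2\|\Pi\Psi\|^2\qquad\text{and}\qquad\tfrac12\varphi(\gamma)^2\|\Psi\|^2.$$

By Theorem 3.3 and Lemma 2.1, we can fix a finite combination $g_1$ of the $b_j$ with the following property. For $F_1=S_{g_1}-S_{g_1}(u^*)$, both $\frac12\|\Pi F_1\|^2$ and $\frac12\|F_1\|^2$ have nondegenerate minimizers on $M$ near every $u^k$.

*Step 3: positivity.* Put $g=\epsilon^{-1}g_0+g_1$. Since $g_1$ has a bounded line density with compact support in $\Gamma$, we have $g\ge0$ for small $\epsilon$. Moreover,
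$$f_g=\tfrac12\|\epsilon^{-1}F_0+F_1\|^2,\qquad f_g|_M=\tfrac12\|F_1\|^2.$$
Lemma 2.2 gives the required minimizers of $f_g$, and Step 2 gives those of $f_g|_M$. Their misfits stay bounded as $\epsilon\to0$, whereas $\|y_d\|=\|\epsilon^{-1}y_0+S_{g_1}(u^*)\|\to\infty$. We fix a sufficiently small $\epsilon$.

By the bipolar theorem, nonnegative test functions are dense in the cone of nonnegative elements of $Y^*$. Approximate $g$ by such a function and add a small positive constant. The conclusions persist by (1.2) and Lemma 2.1, and Proposition 1.1 shows that the minimizers are spurious. ∎

### 4.4. Smooth inclusions

In case (c), the problem on $M$ is to identify the conductivity of one inclusion in a known background. Theorem 4.4 places spurious solutions arbitrarily close to its true value. This cannot happen for smooth inclusions. The argument is of tangential cone type, as in [7].

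**Proposition 4.5.** *Let $\Omega_1,\dots,\Omega_{n-1}$ be smooth domains with disjoint closures in $\Omega$, and let $\Omega_n$ be the complement of these closures. There is $r>0$, depending only on the partition and on $u^*$, such that*
$$f_g'(u)(u-u^*)\ge f_g(u)$$
*for all $g\in Y^*$ and all $u\in U$ with $u_n=u_n^*$ and $|u-u^*|\le r$. In particular, if $u_n=u_n^*$ is held fixed, every stationary point in this ball is a global solution.*

*Proof.* Put $v=u-u^*$, $e=S_g(u)-y_d$ and $z=S_g'(u)v$. Then
$$A(u^*)e=-A(v)S_g(u)=A(u)z.$$
Hence $z$ is harmonic in $\Omega_n$, and $e-z=A(u^*)^{-1}A(v)z$.

Let $h\in L^2$ and $p=A(u^*)^{-1}h$. For smooth interfaces, $\|p\|_{H^2(\Omega_i)}\le C\|h\|$ for $i<n$; see [12, Chapter 4]. By the trace theorem there is $q_i\in H^2(\Omega_n)$, of norm at most $C\|h\|$ and supported near $\partial\Omega_i$, with $q_i=0$ and $\partial_\nu q_i=\partial_\nu(p|_{\Omega_i})$ on $\partial\Omega_i$. Since $\int_{\Omega_n}\nabla z\cdot\nabla q_i\,dx=0$, Green's formula gives
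$$\int_{\Omega_i}\nabla z\cdot\nabla p\,dx=-\int_{\Omega_i}z\Delta p\,dx-\int_{\Omega_n}z\Delta q_i\,dx.$$
Thus $\|e-z\|\le C|v|\,\|z\|$. If $C|v|\le\frac13$, then $\|e-z\|\le\frac12\|e\|$, and $f_g'(u)v=(e,z)\ge\frac12\|e\|^2$. ∎

### 4.5. A fixed source

Now let $n=2$. Fix $g\in L^2$ with $g>0$ almost everywhere, and a closed ball $B\subset U$ centered at $u^*$. Let $\mathcal N(\alpha)$ be the supremum, over all partitions, of the number of spurious solutions $\bar u\in B$ with $f_g''(\bar u)[v,v]\ge\alpha|v|^2$ for all $v$.

**Theorem 4.6.** *There are $c,C>0$, depending on $\Omega$, $g$ and $B$, such that for all sufficiently small $\alpha>0$,*
$$c\log(1/\alpha)\le\mathcal N(\alpha)\le C\log(1/\alpha).$$
*For the lower bound, $\Omega_1$ can be taken to be the intersection of $\Omega$ with a finite union of rectangles.*

*Proof. Upper bound.* Write $u=(t,1)/\sigma$. Then
$$f_g=\tfrac12\sigma^2P(t)-\sigma Q(t)+\tfrac12\|y_d\|^2,\qquad P=\int_\Omega S_g(t,1)^2\,dx,\quad Q=\int_\Omega S_g(t,1)\,y_d\,dx.$$
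The function $W=QP'-2PQ'$ is holomorphic for $\operatorname{Re}t>0$, with local bounds independent of the partition. On the compact interval of ratios occurring in $B$ we have $P\ge c$, since $\|g\|\,\|S_g\|\ge(g,S_g)\ge c\|g\|_{Y^*}^2$.

A stationary point satisfies $\sigma=Q/P$ and $W(t)=0$. There the second derivative of $\min_\sigma f_g$ equals $\sigma W'/(2P)$. So one stationary point with coercivity constant $\alpha$, at $t=t_0$, implies $|W'(t_0)|\ge c\alpha$. Apply the Poisson–Jensen formula to $W(t)/(t-t_0)$ on a fixed closed disc in the right half-plane that has the interval in its interior. It bounds the number of zeros in the interval by $C\log(1/\alpha)$.

*Lower bound.* We use the following facts on $H$-convergence [3, Chapter 1]. It is local, and it implies $L^2$-convergence of the states. Fine layers of diagonal matrices, normal to a coordinate axis, converge to the diagonal matrix with the harmonic mean in the normal direction and the arithmetic mean in the other.

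Introduce the coordinates
$$s=\sqrt{u_1u_2},\qquad \tau=\frac{\sqrt{u_2}-\sqrt{u_1}}{\sqrt{u_2}+\sqrt{u_1}},$$
and let $m_\theta=\theta u_1+(1-\theta)u_2$. For $\theta=(1+\cos\vartheta)/2$, the quotient $s/m_\theta$ is the Poisson kernel:
$$\frac{s}{m_\theta}=\frac{1-\tau^2}{1-2\tau\cos\vartheta+\tau^2}.$$

Let $H$ be a real even polynomial with $H(0)=1$ and $|H-1|\le\frac12$ on the closed unit disc. Layering the two materials normal to the first axis, with volume fraction $\theta$, gives $\operatorname{diag}(s^2/m_{1-\theta},m_\theta)$. Layer these composites normal to the second axis, with the probability distribution $\operatorname{Re}H(e^{i\vartheta})\,d\vartheta/2\pi$. By Poisson's formula, the result is
$$s\,\operatorname{diag}\big(H(\tau),1/H(\tau)\big).$$

Use this composite in a small square $D$ with closure in $\Omega$, and the one with $H\equiv1$ outside. The limit state is $Z(H(\tau))/s$. Here $Z(\eta)$ is the state for the matrix that equals $\operatorname{diag}(\eta,1/\eta)$ in $D$ and the identity elsewhere.

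The layered geometries do not depend on $u$. After approximating the distributions by finitely supported ones, they consist of finitely many rectangles. By the uniform bound (1.2), pointwise convergence in $u$ implies convergence in $C^2(B;L^2)$ in each of these limit processes. So $Z(H(\tau))/s$ is a $C^2(B;L^2)$-limit of control-to-state mappings of such partitions.

Let $X=(\partial_1Z(1),-\partial_2Z(1))$, and choose $D$ with $\int_DX\,dx\ne0$. Then $-\Delta Z'(1)=\operatorname{div}(\chi_DX)$ is nonzero, as one sees by testing with functions that are linear on $D$. It vanishes outside $\overline D$, whereas $-\Delta Z(1)=g>0$. Hence $Z(1)$ and $Z'(1)$ are linearly independent.

Let $(s_*,\tau_*)$ be the coordinates of $u^*$. Choose a compact interval $I$ of positive length that avoids $0$ and $\pm\tau_*$, such that $\{s_*\}\times I$ lies in the interior of $B$. Let $L$ be an affine map of $\{\tau^2:\tau\in I\}$ onto $[-1,1]$. With the Chebyshev polynomial $T_N$, put
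$$H(\tau)=1+C_0^{-N}\tau^2(\tau^2-\tau_*^2)\,T_N(L(\tau^2)).$$
For a large $C_0$ independent of $N\ge1$, this polynomial is admissible. It satisfies $H(\tau_*)=1$. It also equals one at $N$ points $\tau_k\in I$, where $|H'(\tau_k)|\ge cC_0^{-N}$.

The limit functional
$$\tfrac12\|Z(H(\tau))/s-Z(1)/s_*\|^2$$
vanishes at the points $(s_*,\tau_k)$. By the linear independence above, its Hessian there is at least $cC_0^{-2N}$. Lemma 2.1 and Proposition 1.1 give a partition with $N$ spurious solutions in $B$, each with coercivity constant at least $cC_0^{-2N}/2$. ∎

### 4.6. Consequences for a-posteriori verification

With an empty active set, the decisive condition of [1, Corollary 2.4] is $\alpha^2>2c_{f''}\epsilon$. Here $\epsilon$ bounds the gradient, $\alpha$ bounds the Hessian from below, and $c_{f''}$ is a Lipschitz constant of the Hessian. This condition holds at sufficiently accurate approximations of every spurious solution constructed above. The test then correctly certifies a local solution, which is not the true parameter.

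By Theorem 4.4, also requiring the relative misfit to lie below a fixed positive tolerance does not remove the difficulty, even for positive sources on the $2\times2$ grid. By Lemma 2.1, each example persists under sufficiently small data errors and a sufficiently small Tikhonov term.

These are worst-case results. The sources in Theorems 4.3 and 4.4 are constructed from the given parameters, and so are the partitions in Theorem 4.6. We have not decided whether spurious solutions occur when the source is constant and, at the same time, every cell of a uniform grid carries its own parameter.
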